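# A Strongly Polynomial Weight-Splitting Algorithm for a Minimum Common Base with $n^{5/3+o(1)}$ Expected Rank Queries

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider two matroids on $n$ elements that have a common base, together with arbitrary rational weights. We give a randomized algorithm that always finds a minimum-weight common base and makes $n^{5/3+o(1)}$ rank queries in expectation, whatever the size of the weights. The same bound holds for an oracle that returns fundamental circuits and cocircuits of both matroids. The remaining computation is strongly polynomial, with a degree that we do not optimize. The algorithm refines an approximate weight splitting by auctions, and it passes over long ranges of scales by recursion on small subsets of the elements.

**Keywords:** matroid intersection, weight splitting, auction algorithm, strongly polynomial algorithm, query complexity

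## 1 Introduction

Let $M_1$ and $M_2$ be matroids of rank $r$ on a set $E$ of $n$ elements, and let $w$ be a weight vector. The *minimum common base problem* asks for a common base of least weight. The algorithms of A. Frank [6] and of C. Brezovec, G. Cornuéjols and F. Glover [2] solve it with $O(nr^2)$ independence queries.

Better bounds are known for integer weights of absolute value at most $W$. M. Shigeno and S. Iwata [16] combined approximate weight splitting with cost scaling and used $O(nr\log(rW))$ circuit and cocircuit computations. Hybridization with shortest paths lowers this to $O(n\sqrt r\log(rW))$ [8, 17]. Following the cutting plane method of [10], T.-W. Tu [19] obtained $\tilde O(nr^{3/4}\log W)$ rank queries, and A. Ene and H. L. Nguyen [4] obtained $\tilde O(nr\log W)$ independence queries. Tu asked whether the dependence on $W$ can be removed from his subquadratic algorithm. Applying his shortest path routine $r$ times gives $\tilde O(nr^{3/2})$ rank queries. We know of no published bound that is independent of $W$ and subquadratic when $r=\Theta(n)$.

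In this paper we give a strongly polynomial Las Vegas algorithm that uses $n^{5/3+o(1)}$ rank queries in expectation. For $r\ge n^{8/9+c}$ with fixed $c>0$, this is below Tu's bound for every $W$. Alternatively, the algorithm uses $n^{5/3+o(1)}$ circuit and cocircuit computations. For $r=\Theta(n)$, this is below the count of [16] for every $W$, and below that of [8, 17] once $\log W\ge n^{1/6+c}$. These comparisons concern oracle calls only.

The algorithm has three ingredients.

1. Auctions are stopped after about $n^{1/3}$ price levels. Whatever they leave unsettled is charged to a permanent decomposition of the instance.
2. When only a few elements obstruct a much more accurate splitting, we enclose them in a small set and recurse on that set alone.
3. Randomly chosen terminals serve as the boundary of the outermost recursive call.

These yield a nearly exact splitting whose two minimum bases differ in $n^{2/3+o(1)}$ elements. Shortest paths then finish the work.

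The auction is that of [8, 16], and cutting it at a thinly populated price level appears in [1]; see also [4]. Skipping scales in order to obtain strong polynomiality goes back to É. Tardos [18] and J. B. Orlin [13]. We also use ball growing [11], an analogue of expander trimming [15], the trees of H. Räcke [14], and the closest pair structure of D. Eppstein [5].

Section 2 collects the tools. Section 3 describes the truncated auction, and Section 4 the recursion. Section 5 assembles the algorithm and proves the main theorem.

## 2 Preliminaries

We assume that a common base exists and that $n$ exceeds a suitable constant. A. Frank and É. Tardos [7] compute, in strongly polynomial time, an integer vector with $O(n^3)$-bit entries that compares all subsets of $E$ as $w$ does. We replace $w$ by this vector.

Let $Z$ be a base and $e$ an element, and consider an ordered list of elements on the opposite side of $Z$ from $e$. A *search* returns the first $e'$ in the list for which $Z\triangle\{e,e'\}$ is a base, if there is one. A search costs one fundamental circuit or cocircuit computation, or $O(\log n)$ rank queries by binary search [3, 12, 19]. A search in the dual matroid is a search with the complementary base. From now on we count searches.

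The greedy algorithm breaks ties by a fixed order unless we say otherwise. The next fact is standard.

**Lemma 1.** *If an element $e$ is moved later in a linear order, the greedy base either stays the same or loses $e$ and gains one other element. If $e$ is moved earlier, the base either stays the same or gains $e$ and loses one other element. One search gives the new base.*

In particular, suppose all weights on a set $S$ are raised by the same amount, which is equivalent to lowering all other weights. Then only elements of $S$ leave the base, and only elements outside $S$ enter it.

**Lemma 2.** *Let $Z$ and $Z'$ be minimum bases of a matroid for weights $a$ and $a'$. Let $S$ and $N$ be disjoint sets such that $a'-a$ is strictly larger at every element of $S$ than at every element outside $S\cup N$. Then $|Z'\cap S|\le |Z\cap S|+|N|$.*

**Proof.** Take an upper level set $S'$ of $a'-a$ with $S\subseteq S'\subseteq S\cup N$. Perturb the weights slightly so that $Z$ and $Z'$ are the unique minima. Add a constant so that $a'-a$ is positive on $S'$ and negative elsewhere. Now pass from $a$ to $a'$ one coordinate at a time. By Lemma 1, the number of base elements in $S'$ never increases. ∎

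An *instance* consists of matroids $N_1,N_2$ on a set $X$ and vectors $c_1,c_2$. The initial instance has $X=E$, $N_1=M_1$, $N_2=M_2^*$, $c_1=0$ and $c_2=-w$. The *imbalance* of a pair of bases $(Z_1,Z_2)$ is
$$b=\chi_{Z_1}+\chi_{Z_2}-\mathbf 1 .$$
In the initial instance, $b=0$ means that $Z_1$ is a common base and $Z_2$ is its complement.

A *state* consists of *prices* $p_1,p_2$ and bases $Z_j$ that are minimum for $a_j=c_j+p_j$. We write $p=p_1$. The state has *precision* $\varepsilon$ if $\|p_1-p_2\|_\infty\le\varepsilon$, and it is *exact* if $p_1=p_2$. In the initial instance, $(a_1,-a_2)$ is then an approximate splitting of $w$ in the sense of [16]. Dualizing both matroids and negating the weights turns $b$ into $-b$. This is what we mean by *symmetry* below.

The *exchange graph* of a state has an arc $e\to e'$ of length $a_j(e')-a_j(e)\ge0$ whenever $e\in Z_j$, $e'\notin Z_j$ and $Z_j-e+e'$ is a base of $N_j$.

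**Lemma 3.** *Suppose some pair of bases has imbalance zero. From any state, $O(\|b\|_1|X|\log^2n)$ searches lead to a state with imbalance zero and the same $p_1-p_2$.*

**Proof.** We use the classical augmentation [6, 8], in the form of [19, Lemmas 3.2 and 3.3]. The exchange graph has a path from $\{b=1\}$ to $\{b=-1\}$. Exchanging along a shortest such path with fewest arcs, and subtracting the distance labels from both prices, gives a state with smaller $\|b\|_1$.

Dijkstra's algorithm repeatedly needs the arc $e\to e'$, from a settled to an unsettled element, that minimizes $\mathrm{dist}(e)-a_j(e)+a_j(e')$. Ties are broken by the number of arcs leading to $e$. If either end is fixed, the best other end in any given subset is found by one search. Eppstein [5] maintains the minimum of a function on the product of two changing sets with amortized $O(\log^2n)$ such nearest neighbour queries per insertion or deletion. There are $O(|X|)$ updates per augmentation. ∎

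**Lemma 4.** *For a state of precision $\varepsilon$, there is an exact state with the same imbalance whose prices differ from the given ones by at most $4n\varepsilon$. It can be found with $O(|X|^2\log^2n)$ searches.*

**Proof.** In both matroids, contract $\{b=1\}$ and delete $\{b=-1\}$. Apply Lemma 3 to any exact state of what remains. Then give very low prices to the contracted elements and very high prices to the deleted ones. This yields an exact state $(p',Z'_1,Z'_2)$ with imbalance $b$.

Sort the entries of $p'-p$, shrink every gap larger than $3\varepsilon$ to $3\varepsilon$, and translate the least entry to zero. Call the result $p''-p$, and let $Z''_j$ be minimum for $c_j+p''$. If $S$ is the set above a shrunken gap, Lemma 2 gives
$$|Z'_j\cap S|\le|Z''_j\cap S|\le|Z_j\cap S| .$$
The outer terms have equal sums over $j$, so equality holds throughout. The vector $p'-p''$ is a linear combination of $\mathbf 1$ and these vectors $\chi_S$. Hence $Z'_j$ is also minimum for $c_j+p''$. ∎

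To *split along $S$ with step $\gamma$*, we raise (or lower) both prices on $S$ by a number in $[\gamma/2,\gamma]$. We choose the number so that
$$|a_j(e)-a_j(e')|\ge\gamma/n^3\qquad(e\in S,\ e'\in X\setminus S,\ j=1,2).$$
This is possible because fewer than $n^2$ values have to be avoided. We call $\gamma/n^3$ the *margin*.

The order given by $a_j$ now consists of maximal intervals that lie in $S$ or in $X\setminus S$. For an interval $I$ with set of predecessors $A$, take the minor $(N_j|(A\cup I))/A$. The direct sums of these minors define instances on $S$ and on $X\setminus S$, which we call *pieces*. A search in a piece is a search in $N_j$ confined to one interval.

As long as no price moves by more than a quarter of the margin, the minimum bases of $N_j$ are exactly the unions of minimum bases of the two pieces. Subject to this restriction, the pieces can be processed separately.

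## 3 The Refinement Algorithm

We fix the parameters
$$K=\lceil n^{1/3}\rceil,\quad \beta=2^{\lceil\sqrt{\log n}\,\log\log n\rceil},\quad q=\beta/8,\quad L=\lceil\beta K\log^2n\rceil,\quad \Gamma=n^{20}.$$

The computation is divided into *epochs*. An epoch starts with an instance on a set $X_0$ of size $m>K^2$. Put $\kappa=\lfloor m/K\rfloor$ and $\phi=\kappa/m$. We choose disjoint sets $T_1,\dots,T_q\subseteq X_0$ of $\kappa$ *terminals* each, with union $T$. Until Section 5 this choice is arbitrary. Define
$$\nu(S)=\phi|S|+|S\cap T|/q,$$
so that $\nu(X_0)=2\kappa$.

Whenever we split during an epoch, the piece with smaller $\nu$ is *retired* until the epoch ends. We write $X$ for the remaining ground set and put $\bar\nu(S)=\min\{\nu(S),\nu(X\setminus S)\}$.

We keep a *target* $z\in\{-1,0,1\}^{X_0}$ for the imbalance. When it is too expensive to reach the target, we change the target. The *variation* of a part of the computation is the sum of the $\ell_1$-norms of these changes.

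Prices are changed only on an *active set* $P\subseteq X$, from which retired elements are removed. In the *top* case, $P=X$. In the *inner* case, $\nu(P)<\nu(X)/2$ and $p_1=p_2$ outside $P$.

We call $p$ *$(\varepsilon,D)$-feasible* if, for every $S\subseteq P$, there are two pairs of bases whose imbalances $b^+$ and $b^-$ satisfy
$$b^+(S)\le z(S)+4\bar\nu(S)+D,\qquad b^-(S)\ge z(S)-4\bar\nu(S)-D .$$
Each of these *reference pairs* must be minimum for some weights within $2\varepsilon$ of $c_1+p$ and $c_2+p$. They occur only in the analysis.

In the following algorithm, steps are grouped into *windows* of $\lceil2\log_2\Gamma\rceil$ steps. During step $i$ the prices are
$$p_1=p^i+\delta_i\lfloor h/2\rfloor,\qquad p_2=p^i+\delta_i\lceil h/2\rceil,$$
and the bases are updated by Lemma 1.

**Algorithm** *refine*$(P,\varepsilon,D)$
*input*: a state of precision $\varepsilon$ whose price $p$ is $(\varepsilon,D)$-feasible

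1. For $i=0,1,2,\dots$ perform lines 2–5. Stop at the end of a window, other than the first, whose sum of the $\ell_i$ is at most the sum over all earlier windows.
2. Set $\delta_i:=2^{-i}\varepsilon$, $p^i:=p$ and $h:=0$.
3. **While** some $e\in P$ has $b(e)>z(e)$ and $h(e)<2L$, increase $h(e)$ by one.
4. **While** some $e\in P$ has $b(e)<z(e)$ and $h(e)>-2L$, decrease $h(e)$ by one.
5. Set $\ell_i:=\sum_{e\in P}|b(e)-z(e)|$, and then $z:=b$ on $P$.
6. Let $i$ maximize $\ell_i$ outside the last window. **If** $\ell_i>4D$, split with step $\delta_i$ along the set constructed in the proof of Lemma 6, set $z:=b$ on $P$, and retire the smaller piece.
7. Return the last step size $\varepsilon'$.

We first record a ball growing argument.

**Lemma 5.** *Let $d\in\mathbf R^X$ and $\delta>0$, and suppose that $\{d\le t_0\}$ and $\{d\ge t_0+L\delta/24\}$ are nonempty. From $d$ one can compute $t\in(t_0,t_0+L\delta/24]$ such that $S=\{d\ge t\}$ has the following property. If pairs with imbalances $b,b'$ are minimum for weights $a_j,a'_j$ with $\|a'_j-a_j-d\|_\infty\le4\delta$, then*
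$$b'(S)\le b(S)+2\bar\nu(S).\tag{3.1}$$

**Proof.** Try the thresholds $t=t_0+9\delta,\ t_0+18\delta,\dots$, with $N=\{t-9\delta<d<t\}$. Suppose $|N|>\phi\min\{|S|,|X\setminus S|\}$ for all of them. Then the smaller side grows by a factor of at least $1+\phi$ at each threshold as we move inward from either end. This is impossible by the choice of $L$. Hence $|N|\le\bar\nu(S)$ for some $t$, and Lemma 2 applies to both matroids. ∎

**Lemma 6.** *There is a number $G=2^{O(\log^2n)}$, depending only on $n$, with the following properties.*

*(a) The algorithm ends with $b=z$ on $P$ and precision $\varepsilon'\in[\varepsilon/G,\varepsilon/\Gamma^2]$.*

*(b) It uses $O(|P|L\log^2n)$ searches and moves prices by at most $n\varepsilon$. Its split, if any, has margin at least $\Gamma^2\varepsilon'/n^3$.*

*(c) Its variation is $O(\log^2n)(D+\rho)$, where $\rho$ is the $\nu$-measure that it retires.*

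**Proof.** Each $\ell_i$ is an integer of size at most $2n$. After the first window, the running sum more than doubles in every window that does not stop the loop. So there are $O(\log n)$ windows, and (a) and (b) follow. Moreover, the sum $\Lambda$ of all the $\ell_i$ is $O(\log^2n)\ell_i$ for the index $i$ of line 6. This proves (c) if $\ell_i\le4D$. Assume now that $\ell_i>4D$, and write $\delta=\delta_i$.

Both $p^i$ and $p^{i+1}$ are $(\delta,D)$-feasible for the targets in force when they were defined. Indeed, $p^0$ is feasible by assumption, and afterwards the current bases serve as reference pairs.

For a vector $d$, let $F(d,y)$ be the set of elements at which $d$ differs by at least $y$ from a fixed $\nu$-weighted median of $d$. In the inner case, every vector considered below vanishes outside $P$. Its median is therefore zero, and the sets $S$ chosen below lie in $P$.

*A large $\ell_i$ forces many prices to move.* Put $d=p^{i+1}-p^i$ and $F=F(d,L\delta/6)$. By Lemma 1, line 4 creates no element with $b>z$. Thus, after line 4, the active elements with $b>z$ have $d=L\delta$, and those with $b<z$ have $d=-L\delta$.

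Suppose some active element has $b>z$. Apply Lemma 5 with $t_0=2L\delta/3$ if the median is at most $L\delta/2$, and with $t_0=0$ otherwise. If $\{d\le0\}$ is empty in the second case, take $S=X$, for which (3.1) is trivial. In all cases $S$ or its complement lies in $F$. By (3.1) and feasibility, the total excess is
$$b(S)-z(S)\le6\bar\nu(S)+D\le6\nu(F)+D .$$
By symmetry the same bound holds for the total deficit. Hence $\nu(F)\ge\ell_i/24$.

*Construction of the split.* Let $p^*$ be the price at line 6, and put $y=L\delta/24$. We claim that one of $d'=p^i-p^*$ and $d'=p^{i+1}-p^*$ satisfies $\nu(F(d',y))\ge\nu(F)/4$. Otherwise, outside a set of measure less than $\nu(F)/2$, the vector $d$ lies in an open interval of length $4y$. This interval contains the median of $d$, so $F$ lies in the exceptional set, a contradiction.

By symmetry, assume that measure at least $\nu(F)/8$ lies $y$ or more above the median of $d'$. Apply Lemma 5 to $d'$ with $t_0$ equal to that median. We obtain a set $S$ with $\bar\nu(S)\ge\ell_i/192$. Line 6 splits by raising $S$.

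Compare the state after the split with the lower reference pair for $S$ at the price $p^*+d'$. Their weights differ by $d'$, up to an error of at most $4\delta$. So, with $z$ the target just before the split, (3.1) gives
$$b(S)\ge z(S)-\Lambda-6\bar\nu(S)-D .$$
The split only decreases $b$ on $S$ and only increases it elsewhere. Its variation is therefore at most $2(\Lambda+6\bar\nu(S)+D)$. Since $\rho=\bar\nu(S)$, (c) follows. ∎

## 4 Skipping Scales

Calling *refine* at every scale would make the number of searches depend on $W$. In this section we confine most of the calls to small active sets.

Suppose that *refine* has just returned $\varepsilon$, and that we wish to continue down to a precision of about $\varepsilon_0$. Put $s=|P|$ and $k=\phi s/\beta$. We first look for much better prices that fail on at most $k$ elements.

Consider a directed multigraph with arc labels $g$. The *error* of a potential $x$ on an arc $uv$ is $|g(uv)+x(u)-x(v)|$.

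**Lemma 7.** *Suppose the multigraph has $O(n)$ vertices and arcs, and a distinguished vertex $o$. In polynomial time one can list potentials with $x(o)=0$ and $\|x\|_\infty\le n^3\|g\|_\infty$ such that the following holds for all $\lambda$ and $M$. If some potential has error at most $\lambda$ on all but $M$ arcs, then some listed potential has error at most $n^3\lambda$ on all but $O(M\log n)$ arcs.*

**Proof.** Connect the components by bridges with label zero. Subdivide every arc, giving one half the label zero. Call the resulting simple graph $H$.

We use Räcke's theorem [14] in the form of [20, Section 15.2]. It computes in polynomial time a distribution on polynomially many trees on the vertex set of $H$, with a path of $H$ assigned to each tree edge. If every edge of $H$ is routed along the paths assigned to its tree path, then each edge of $H$ is used by $O(\log n)$ routes in expectation.

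For each tree, define $x$ by summing signed labels along the assigned paths, starting from $o$. The error of $x$ on an edge is then the absolute label sum of a closed walk of length $O(n^2)$, formed by the edge and its route. If this walk avoids the $M$ bad arcs, the sum is $O(n^2\lambda)$. For some tree, only $O(M\log n)$ of the walks meet a bad arc. ∎

The *$\theta$-clusters* of a vector are obtained by sorting its entries and cutting at all gaps larger than $\theta$. We call the $n^{14}\varepsilon$-clusters of $c_j+p$ on $X$ the *blocks* of $N_j$.

**Algorithm** *fit*

1. Let $\mathrm{med}(C)$ be a median of $c_j+p$ on the block $C$. For $e\in C$, call the pair $(e,j)$ *far* if $|c_j(e)+p(e)-\mathrm{med}(C)|>5n\varepsilon$.
2. Take as vertices the blocks, the elements of $P$, and a vertex $o$ that stands for all of $X\setminus P$. For every pair $(e,j)$ that is not far, add an arc from $e$ to its block $C$ with label $c_j(e)+p(e)-\mathrm{med}(C)$. Apply Lemma 7.
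3. Let $\eta$ be the least number in $\{\varepsilon/G,\varepsilon/G^2,\dots\}$ such that $\eta\ge G^4\varepsilon_0$ and some listed $x$ has error above $\eta$ on at most $k/2$ arcs.
4. **If** there is no such number, or more than $k/2$ pairs are far, set $\eta:=\varepsilon$ and *fail*.
5. Set $\hat p:=p+x$ on $P$ and $\hat p:=p$ elsewhere. Let $V$ consist of the elements of the far pairs and of the arcs with error above $\eta$.

This algorithm makes no searches. Call $\mathrm{med}(C)+x(C)$ the *level* of $C$. On success we have $|V|\le k$ and $\|\hat p-p\|_\infty\le5n^4\varepsilon$. For every $e\notin V$, the weight $c_j(e)+\hat p(e)$ is within $\eta$ of the level of its block.

We next enclose $V$ in a set on which to recurse. A linear order is *admissible* if it lists the blocks in increasing order. For $Y\subseteq X$, let $\mu(Y)$ be the value of $b(Y)$ for the greedy bases of admissible orders that put $Y$ last in every block. This is the least value of $b(Y)$ over all admissible orders.

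Let $Y$ and $R$ be disjoint. Suppose that, in two admissible orders, every element of $R$ follows all elements of its block outside $Y\cup R$. Then
$$b(R)\le\mu(Y\cup R)-\mu(Y).\tag{4.1}$$
Indeed, the right side plus $|R|$ is a sum, over the blocks of both matroids, of the rank of the part of $R$ in the block after contracting those elements and all earlier blocks.

Let $b^\circ$ be the current imbalance, and put $\mathrm{cap}(Y)=b^\circ(Y)-\mu(Y)$. Adding or removing one element changes $\mathrm{cap}$ by at most two.

In the inner case there is one *root set*, namely $X\setminus P$. In the top case the root sets are those sets $T_i\cap X$ that have at least $\kappa/2$ elements. We shall use the top case only when $\nu(X)\ge7\kappa/4$. Then at least three quarters of the terminals lie in $X$, so there are at least $q/2$ root sets.

**Algorithm** *prune*

1. Set $P^+:=P^-:=V$. For each root set keep an *ascending auction*, with its own counter $h:=0$ and its own greedy bases. Its *roots* are the members of its root set outside $P^+\cup P^-$. Inside each block it puts $P^+$ last and sorts the other elements by $\lfloor h/2\rfloor$ for $N_1$ and by $\lceil h/2\rceil$ for $N_2$. Ties follow the order of the current state.
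2. **While**, in some ascending auction, a non-root $e\notin P^+$ has $b(e)>b^\circ(e)$, increase $h(e)$ by one.
3. Whenever some $h(e)$ reaches $2L$, choose $u\in\{1,\dots,L\}$ such that $S=\{h\ge2u\}\setminus P^+$ and $N=\{h=2u-1\}\setminus P^+$ satisfy $|N|\le(\phi/\beta)|S|$. Add $S$ to $P^+$.
4. Run the symmetric *descending auctions* for $P^-$ as well, and continue until no auction has a move.
5. As soon as $\nu(P^+\cap P)>k$ or $\nu(P^-\cap P)>k$, *abort* with that set. If this never happens, return $P':=(P^+\cup P^-)\cap P$.

The number $u$ in line 3 exists because $(1+\phi/\beta)^L>n$. The auctions do not alter the actual state.

**Lemma 8.** *The algorithm prune uses $O(qsL)$ searches.*

*(a) If it aborts with a set $S$, then $\bar\nu(S)\ge k$. Splitting along $S$ with step $n^{13}\varepsilon$, upward for $P^+$ and downward for $P^-$, changes $b$ by at most $10k$ in $\ell_1$-norm.*

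*(b) Otherwise $\nu(P')\le2k$ and $|P'|\le2s/\beta$. Moreover, for every $R\subseteq P\setminus P^+$,*
$$\mu(P^+\cup R)-\mu(P^+)\le z(R)+4\nu(R\setminus P'),\tag{4.2}$$
*where the last term can be omitted in the inner case. The symmetric statement holds for $P^-$.*

**Proof.** Counters increase only on $P$ and never exceed $2L$. Each element enters $P^+$ at most once. This gives the number of searches.

By Lemma 1, an element outside $P^+$ with $h>0$ always has $b\ge b^\circ$. At line 3 we therefore have $b(P^+\cup S)\ge\mu(P^+)+b^\circ(S)$. The set $P^+\cup S$ is last in each block of $N_1$. It becomes last in each block of $N_2$ once the elements of $N$ are moved. Thus $\mu(P^+\cup S)\ge b(P^+\cup S)-|N|$, and line 3 increases $\mathrm{cap}(P^+)$ by at most $|N|$. Consequently, at all times,
$$\mathrm{cap}(P^+)\le2k+(\phi/\beta)s=3k,\qquad \mathrm{cap}(P^+\cap P)\le5k .$$
The split in (a) keeps the orders admissible, so it changes $b$ by at most $10k$.

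In the inner case, $\bar\nu(S)=\nu(S)>k$. In the top case, $\nu(P^+\cup P^-)\le2k$ held before the last addition. The auction responsible for that addition thus had at least $\kappa/2-2kq\ge\kappa/4$ roots, and none of them was added. Hence $\nu(X\setminus S)\ge\kappa/(4q)\ge k$. This proves (a).

The size bounds in (b) are immediate. At termination, each ascending auction has $b(P^+)=\mu(P^+)$. Outside $P^+$, it has $b\le b^\circ$ at non-roots and $b\le b^\circ+2$ at roots. Also $b^\circ=z$ on $P$. So the left side of (4.2) is at most $z(R)$ plus twice the number of roots in $R$. In the inner case this number is zero. In the top case we average over the at least $q/2$ root sets. ∎

We can now state the recursion. An epoch consists of one top call, with $P=X_0$. By Lemma 8(b), all recursive calls are inner.

**Algorithm** *solve*$(P,\varepsilon,\varepsilon_0)$
*input*: a state of precision $\varepsilon\ge G\varepsilon_0$ whose price is $(\varepsilon,0)$-feasible

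1. Set $D:=0$.
2. Set $\varepsilon:=\textit{refine}(P,\varepsilon,D)$, and then $D:=0$.
3. **If** $P=\emptyset$, return $\varepsilon_0$. **If** $\varepsilon<G\varepsilon_0$, or if this is the top call and $\nu(X)<7\kappa/4$, return $\varepsilon$.
4. Run *fit*. **If** it fails, go to line 2.
5. Run *prune*. **If** it aborts, split as in Lemma 8(a), set $z:=b$ on $P$, retire the smaller piece, and go to line 2.
6. Set $p_1:=p_2:=\hat p$ on $P\setminus P'$, and $\varepsilon':=\textit{solve}(P',n^5\varepsilon,\eta)$.
7. Set $\varepsilon:=n^2\varepsilon'$, let $D$ be twice the variation of that call, and go to line 2.

A call returns a value at least $\varepsilon_0$, and an inner call returns a value below $G\varepsilon_0$. Every retired piece has $b=z$.

In Section 5, a piece of precision $\varepsilon$ left by an epoch may be split once more, with step $n^5\varepsilon$. Each resulting piece is then left alone, made exact by Lemma 4, or given to a new epoch. The following observation covers these operations too.

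**Observation 9.** *After refine returns $\varepsilon$, no price of its instance ever moves by more than $\Gamma\varepsilon$. From the start of a call of refine with parameter $\varepsilon$, no price of its instance ever moves by more than $2n\varepsilon$.*

Indeed, between the return of $\varepsilon$ and the next call, prices move by $O(n^{13}\varepsilon)$. That call has parameter at most $n^5\varepsilon$ and returns at most $n^5\varepsilon/\Gamma^2$. Both claims follow from Lemma 6(b) by summing a geometric series.

A split made during an epoch at precision $\varepsilon$ has margin at least $n^{10}\varepsilon$. After a split in *refine*, the margin is at least $\Gamma^2\varepsilon/n^3$ and later movement is at most $\Gamma\varepsilon$. After a split in line 5, later movement is $O(n^5\varepsilon)$. The split of Section 5 has margin $n^2\varepsilon$, and later movement is $O(n\varepsilon)$. Thus all margins are respected.

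**Lemma 10.** *Every call of refine made by solve receives a feasible price.*

**Proof.** After a failure or an abort, the current bases are reference pairs. For the first call within line 6, the bases held before line 6 are reference pairs. It remains to treat the call that follows line 7.

Let $X$ and $z$ be the ground set and target before line 6. Let $X'$ and $z'$ be those after it, and put $\Delta=\|z'-z\|_1\le D/2$. For the analysis, make every piece retired in line 6 exact by Lemma 4 and put it back. This gives a state on $X$ of precision $\varepsilon'\ge\eta$, whose imbalance $b'$ equals $z'$ on the original set $P'$. Its orders are admissible by Observation 9.

The *deviation* of an element in $N_j$ is its weight minus the level of its block. For $e\notin V$, the two deviations differ by at most $3\varepsilon'$. For $e\notin V\cup P'$, both have absolute value at most $2\varepsilon'$.

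Choose $t\in[3\varepsilon',20n\varepsilon']$ such that no absolute deviation lies in $[t,t+3\varepsilon']$. Then each $e\notin V$ is *high* (deviation above $t$), *low* (deviation below $-t$) or *central*, in the same way for both matroids. Replace every weight of absolute deviation less than $t$ by the level of its block. This is a monotone change, so the present bases stay minimum.

Fix a subset $S$ of the remaining active set. Let $U$ be the set of high elements outside $P^+$, and let $R$ be the set of central elements of $S\setminus P^+$. Both $U$ and $S\setminus R$ lie in $P'$.

Take greedy bases for the modified weights, breaking ties in the order $X\setminus S$, $R$, $S\setminus R$. Let $b''$ be their imbalance. Among minimum bases, these meet $S\setminus R$ as little as possible, so
$$b''(S\setminus R)\le b'(S\setminus R)=z'(S\setminus R).$$
Two applications of (4.1) give
$$z'(U)=b'(U)\le\mu(P^+\cup U)-\mu(P^+),\qquad b''(R)\le\mu(P^+\cup U\cup R)-\mu(P^+\cup U).$$
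Adding the three inequalities and applying (4.2) to $U\cup R$, we obtain
$$b''(S)\le z'(S)+\Delta+4\nu(S),$$
without the last term in the inner case.

The modification of the weights is far below the margins. So the restriction of this pair to $X'$ is minimum for weights within $2n^2\varepsilon'$ of $c_j+p$. Symmetry gives the lower reference pair, which settles the inner case.

In the top case, every pair of bases on $X'$ has total imbalance within $\Delta$ of $z'(X')$. Applying the opposite bound to $X'\setminus S$ therefore lets us replace $\nu(S)$ by $\nu(X'\setminus S)$, at the cost of another $\Delta$. ∎

We now bound the variation and the number of searches.

**Lemma 11.** *For every choice of terminals, an epoch has variation at most $2^{O(\sqrt{\log n})}\kappa$ and uses $mK^2\beta^{O(1)}$ searches.*

**Proof.** By Lemma 8(b), the recursion has depth $O(\sqrt{\log n}/\log\log n)$. By Lemmas 6(c) and 8(a), the variation of a call is at most $O(\log^2n)$ times the sum of the measure it retires itself and the variations of its children. The total retired measure is at most $2\kappa$. Induction on the depth gives the first claim.

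An *iteration* is a run of *fit* together with the work of the same call up to the end of its next *refine*. Apart from its recursive call, an iteration with active size $s$ uses $sK\beta^{O(1)}$ searches. We charge the first *refine* of an inner call to the parent iteration. It therefore suffices to show that the sum $\Sigma$ of $s$ over all iterations is $mK\beta^{O(1)}$. We distinguish three kinds of iteration.

*Aborted iterations.* Each retires measure at least $k=\phi s/\beta$. Together they contribute at most $2\beta m$.

*Late iterations.* These are the iterations that are not aborted and have $\eta<G^5\varepsilon_0$. After such an iteration $\varepsilon\le G^6\varepsilon_0$, and every iteration divides $\varepsilon$ by at least $\Gamma$. So a call has $O(\log n)$ late iterations. The active set of an inner call is at most $2/\beta$ times as large as that of its parent iteration. Late iterations thus contribute $O(\log n)(m+\Sigma/\beta)$.

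*Ordinary iterations.* These are all the others. Let $p^*\in\mathbf R^{X_0}$ be the price at the end of the epoch. For an ordinary iteration put $\lambda=\eta/G^2$. In each $\Gamma^2\varepsilon$-cluster of $c_j+p^*$, choose a largest $\lambda$-cluster. Call $(e,j)$ *light* if $e$ is not in the chosen cluster, and let $M$ be the number of light pairs. We claim that
$$M=\Omega(k/\log n).\tag{4.3}$$
By Observation 9, each block lies in one $\Gamma^2\varepsilon$-cluster of $c_j+p^*$. Hence, on the non-light elements of a block, $c_j+p^*$ varies by at most $n\lambda$.

Suppose first that more than $k/2$ pairs are far. Then *fit* fails and *refine* comes next, so $p^*$ is within $2n\varepsilon$ of $p$. On the non-light elements of a block, $c_j+p$ therefore varies by at most $5n\varepsilon$. If these elements form a majority of the block, none of them is far. If they do not, the block has at most twice as many elements as light ones. So at most $2M$ pairs are far, and (4.3) follows.

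Otherwise, the value $\eta/G\ge G^4\varepsilon_0$ was rejected in line 3 of *fit*. Prices on $X\setminus P$ stay fixed until the present call returns. By Observation 9 they later move by at most $2n^3G\varepsilon_0\le\lambda$.

Define a potential by $x(o)=0$, by $x=p^*-p$ on $P$, and by $x(C)=c_j(e)+p^*(e)-\mathrm{med}(C)$ for a non-light $e\in C$ if there is one. Its error is at most $(n+1)\lambda$ on every non-light arc. By Lemma 7, some listed potential has error above $\eta/G$ on only $O(M\log n)$ arcs. This number exceeds $k/2$, which proves (4.3).

Now consider the ordinary iterations at one recursion depth, in chronological order. Each has its interval $[\lambda,\Gamma^2\varepsilon]$. The next one starts at precision at most $G^3\lambda$, and precisions fall by a factor of at least $\Gamma$ each time. So the intervals can be divided into $O(\log n)$ families of disjoint intervals.

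Within one family, whenever $(e,j)$ is light, the size of the cluster containing $e$ at least halves. Thus $\sum M=O(m\log^2n)$ at each depth. By (4.3), ordinary iterations contribute $O((\beta/\phi)\,m\log^4n)$ in total. Adding the three contributions proves the lemma. ∎

## 5 Random Terminals

The top call may stop because many terminals have been retired, although few elements have been. We show that with random terminals the ground set can then be divided nevertheless. The difficulty is that the state depends on the terminals. We overcome it by showing that the relevant structure essentially depends on the imbalance alone.

A *$\gamma$-component* of a state is a strong component of the graph formed by its exchange arcs of length at most $\gamma$. Depth-first search in both directions finds these components, in topological order, with $O(|X|)$ searches.

**Lemma 12.** *Let two states of one instance have precision $\gamma>0$ and the same imbalance. Then every $\gamma$-component $C$ of the first lies in an $n^2\gamma$-component of the second.*

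**Proof.** Let $d=p'-p$ be the difference of their prices. We first show that $d$ varies by at most $6n\gamma$ on $C$. Otherwise $C$ is cut by an upper level set $S$ of $d$ that lies above a gap larger than $6\gamma$. Some arc of length at most $\gamma$ leaves $S$ in the first state. Raising $S$ by $2\gamma$ in that state therefore strictly decreases $b(S)$. By Lemma 2, the value of $b(S)$ in the second state is at most this decreased value. This contradicts the equality of the imbalances.

Now suppose that $C$ is cut by a set $S$ with no leaving arc of length at most $n^2\gamma$ in the second state. Raising $S$ by $n^2\gamma$ keeps the bases of that state minimum. Hence both $d$ and $d+n^2\gamma\chi_S$ vary by at most $6n\gamma$ on $C$, which is impossible. ∎

**Lemma 13.** *Let $T$ be a uniformly random subset of $X_0$ of size $q\kappa$. With probability at least $1-e^{-K}$, the following holds at the end of the epoch. If a piece $Y$ has $\nu(Y)<7\kappa/4$ and was left with precision $\varepsilon$, then each of its $n^5\varepsilon$-components has at most $0.9m$ elements.*

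**Proof.** By Lemma 11, the final target is within $\ell_1$-distance $A\kappa$ of the initial one, where $A=2^{O(\sqrt{\log n})}$. There are at most $(2m+1)^{A\kappa}$ such vectors.

Before sampling $T$, fix an exact state on $X_0$ for each of these vectors that is the imbalance of some exact state. As $\gamma$ varies, the $\gamma$-components of a fixed state form a laminar family of at most $2m$ sets. If such a set $C'$ has more than $0.9m$ elements, Hoeffding's inequality for sampling without replacement [9] gives
$$\Pr\bigl[\,|C'\cap T|\le0.85\,q\kappa\,\bigr]\le e^{-q\kappa/200}.$$
We have $q/(A\log n)\to\infty$ and $\kappa\ge K$. By a union bound, with probability at least $1-e^{-K}$, all these large sets satisfy $\nu(C')>0.9\kappa+0.85\kappa=7\kappa/4$.

Assume this event, and let $C$ be an $n^5\varepsilon$-component of $Y$. Make all other pieces exact by Lemma 4 and reassemble them. We obtain a state on $X_0$ of precision $\varepsilon$ whose imbalance is the final target. By Lemma 4, one of the fixed exact states has the same imbalance.

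By Lemma 12, $C$ lies in an $n^7\varepsilon$-component $C'$ of that fixed state. By Lemma 12 again, $C'$ lies in an $n^9\varepsilon$-component of the reassembled state. Because of the margins, arcs between $Y$ and the other pieces have length at least $n^{10}\varepsilon/2$. Hence $C'\subseteq Y$. So $\nu(C')<7\kappa/4$, and $|C|\le|C'|\le0.9m$. ∎

A piece is *finished* if its precision is below $1/(3n)$. The complete algorithm is as follows.

**Algorithm** *minimum-common-base*

1. Start with the single piece $E$, prices $p_1=p_2=0$, target $z=0$, and $\varepsilon=\max\{1,\|w\|_\infty\}$.
2. **While** there is an unfinished piece $X_0$, of size $m$ and precision $\varepsilon$, apply line 3 if $m\le K^2$, and lines 4–5 otherwise.
3. Make the piece exact by Lemma 4.
4. Choose random terminals and run $\textit{solve}(X_0,\varepsilon,1/(3nG))$.
5. **If** this leaves an unfinished piece $Y$ with more than $0.9m$ elements, let $\varepsilon_Y$ be its precision and compute its $n^5\varepsilon_Y$-components.
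   - If one of them has more than $0.9m$ elements, discard everything and solve the problem by Lemma 3 alone.
   - Otherwise, collect components in reverse topological order until their union $S$ has at least $0.05m$ elements. Split upward along $S$ with step $n^5\varepsilon_Y$.
6. Reassemble the pieces, apply Lemma 3, and output $Z_1$.

The first epoch receives a feasible price, because a common base and its complement are minimum for the zero weights. In every later epoch, the current bases are reference pairs. The split in line 5 changes no base, since all arcs leaving $S$ are longer than its step.

**Theorem 14.** *Let two matroids on $n$ elements have a common base, and let the weights be rational. The algorithm always outputs a minimum common base. In expectation it uses*
$$n^{5/3}\,2^{O(\sqrt{\log n}\,\log\log n)}=n^{5/3+o(1)}$$
*rank queries, or alternatively that many computations of fundamental circuits and cocircuits of the two matroids. The remaining work is strongly polynomial.*

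**Proof.** All margins are respected, so the reassembled bases are minimum in $M_1$ and $M_2^*$. After Lemma 3, the set $Z_1$ is a common base that is minimum for $a_1$ in $M_1$ and for $-a_2$ in $M_2$. It is therefore a minimum common base for
$$a_1-a_2=w+p_1-p_2 .$$
This vector is within $1/(3n)$ of $w$, so $w(Z_1)$ exceeds the optimum by at most $2/3$. Since $w$ is integral, $Z_1$ is optimal.

Suppose that the first case of line 5 never occurs. Then every unfinished piece produced by lines 4–5 has at most $0.95m$ elements, and so the sizes of all epochs sum to $O(n\log n)$. By Lemma 11, the epochs use $nK^2\beta^{O(1)}$ searches. Line 3 uses $O(nK^2\log^2n)$ searches in total.

At line 6 we have $b=z$. Hence $\|b\|_1$ is at most the total variation, which is at most $\beta n/K$ by Lemma 11. Line 6 thus uses $(n^2/K)\beta^{O(1)}$ searches. With $K=\lceil n^{1/3}\rceil$, the sum is $n^{5/3}\beta^{O(1)}$.

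Every unfinished piece left by an epoch has $\nu<7\kappa/4$. By Lemma 13, the first case of line 5 occurs with probability at most $ne^{-K}$. It costs $O(n^2\log^2n)$ searches, so its contribution to the expectation is negligible.

Finally, after the preprocessing of Section 2 the weights have $O(n^3)$ bits. An epoch therefore contains $O(n^3)$ calls of *refine*. All prices can be chosen with a power of $2n$ as denominator and with polynomially many bits. Every operation described above then takes time polynomial in $n$. ∎

## 6 Concluding Remarks

We have shown that approximate weight splitting finds a minimum common base with $n^{5/3+o(1)}$ expected rank queries, independently of the weights. The exponent balances $nK^2$ searches for the auctions against $n^2/K$ for the final augmentations. When $r$ is below about $n^{2/3}$, it is better to use Lemma 3 alone, which takes $O(nr\log^2n)$ searches.

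Randomness enters only through the terminals of the top calls, and we do not know how to choose them deterministically. Our proof also does not give the bound for an independence oracle, under which a search in a fundamental cocircuit can be expensive.
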